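\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\til}{\tilde}
\newcommand{\mrP}{\mathrm{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\def\inpro#1{\langle#1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}

\begin{document}

\title{\large\textbf{Deep Scattering Network with Max-pooling on Fixed Grids:\\ Translation Invariance with a Sharp Error Exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scattering-maxp network of Ki and Hur inserts a continuous max-pooling after each wavelet modulus of Mallat's scattering network. It is known to become translation invariant with depth, provided that the pooling cells are translated together with the input and that the pooling factor is large in terms of the signals being pooled. In a convolutional neural network, however, the cells do not follow the input.

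In this paper the cells stay fixed, and their sides are at most $h$ times the scale of the preceding wavelet. We bound the effect of every translation on every $L^2$ input, at every depth and for every pooling factor $S>1$. Although moving a grid changes the pooled signal by order $h$, we prove that it changes the output of the network only by order $h^{3/2}$ for band-limited wavelets, with an extra factor $\sqrt{\log(1/h)}$ for the Morlet wavelet. For directional wavelets and Sobolev inputs, the estimate holds for the whole network of infinite depth, which also nearly preserves energy. For this network the exponent $3/2$ is optimal in every dimension.
\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) \cite{CNN} alternate convolutions, pointwise nonlinearities and pooling. The first two operations commute with translations. Max-pooling does not, because it takes one value from each cell of a grid that is fixed in advance. As a consequence, a small shift of the input can visibly change the output of a CNN \cite{Zhang}.

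The scattering network of Mallat \cite{GIS} is a model of CNNs in which such effects can be estimated. Without pooling, its translation invariance is well understood. Mallat proved it for admissible wavelets, Czaja, Kolstoe and Koralov \cite{CKK} removed the admissibility condition, and Getter \cite{Getter} removed it from the energy conservation as well. Wiatowski and B\"olcskei \cite{MT} proved that invariance improves with depth when pooling consists of a Lipschitz operator commuting with translations, followed by a dilation. This excludes max-pooling.

Less is known about max-pooling. The discrete theory in \cite{Discrete} gives covariance for shifts that are multiples of the accumulated stride. Leterme, Polisano, Perrier and Alahari \cite{Leterme} estimate the shift invariance of one max-pooling layer after a Gabor-like filter. King, Mixon, Perlmutter and Ver Hoef \cite{King} bound the change of individual pooled wavelet coefficients under small affine maps. The work closest to ours is by Ki and Hur \cite{KH}, who introduced the \textbf{scattering-maxp network} and proved its translation invariance in the limit of large depth. Their translation moves the pooling cells along with the signal, and their condition on the pooling factor $S$ involves each signal that is pooled.

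We remove both restrictions. Our parameter is the \textbf{cell size} $h$, which bounds the ratio of the side of a cell to the scale of the wavelet applied before it. Theorem~\ref{thm:main} shows that, for band-limited wavelets and $h\le1$, translating any $f\in L^2(\real^d)$ by any $c\in\real^d$ changes the $m$-th layer by at most
\[
\Big(\frac{1+Ch}{S^{d/2}}\Big)^{m}\Big(\frac{B|c|}{2^JS^m}+Cm^2h^{3/2}\Big)\|f\|_2 ,
\]
where $2^J$ is the averaging scale and $B,C$ depend only on the filters. The term $h^{3/2}$ is the cost of keeping the grids fixed. A direct comparison with the network without max-pooling gives only $h$ in its place. Theorem~\ref{thm:whole} treats all layers at once, in a normalization that nearly preserves energy, and Theorem~\ref{thm:sharp} shows that $3/2$ is optimal. Proposition~\ref{prop:infinite} shows that the cells do have to depend on the scale: with one partition for all the wavelets, the quantity estimated in \cite{KH} is infinite.

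We use the following notation. Inputs in $L^2(\real^d)$ are real-valued, while filters may be complex. We write $\hat f(\om):=\int f(x)e^{-i\inpro{x,\om}}dx$ and $L_cf:=f(\cdot-c)$. The Euclidean and maximum norms on $\real^d$ are $|\cdot|$ and $|\cdot|_\infty$, the standard basis is $e_1,\dots,e_d$, and $\chi_Q$ is the indicator function of $Q$. A family of functions has the norm $\|(f_p)_p\|:=(\sum_p\|f_p\|_2^2)^{1/2}$.

\section{Scattering Network and Its Max-pooled Version}
\subsection{Scattering Network}

Let $\psi$ be a Schwartz function with $\hat\psi(0)=0$. Let $G\subset O(d)$ be a finite group containing $-1$, and let $G^+\ni1$ be a set of representatives of $G/\{\pm1\}$. For $J\in\integer$, put $\Lam_J^1:=\{(j,r):j>-J,\ r\in G^+\}$, where $j$ is an integer, and
\[
\psi_{j,r}(x):=2^{dj}\psi(2^jr^{-1}x),\qquad \phi_{2^J}(x):=2^{-dJ}\phi(2^{-J}x).
\]
As in \cite{MT,KH}, the low-pass kernel $\phi$ is square integrable and satisfies $|\hat\phi(\om)||\om|\le B$ a.e. We assume that
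\begin{equation}\label{eq:bessel}
\|\phi_{2^J}*f\|_2^2+\sum_{\lam\in\Lam_J^1}\|\psi_\lam*f\|_2^2\le\|f\|_2^2,\qquad\forall f\in L^2(\real^d),
\end{equation}
and call the filters \textbf{unitary} if equality always holds. By scaling, neither property depends on $J$. A \textbf{path} of length $|p|=m$ is an element $p=(\lam_1,\dots,\lam_m)$ of $\Lam_J^m:=(\Lam_J^1)^m$. The scattering network \cite{GIS} is given by
\[
U[\emptyset]f:=f,\qquad U[p,\lam]f:=|\psi_\lam*U[p]f|,\qquad S_J[p]f:=\phi_{2^J}*U[p]f .
\]

To control maxima we need derivatives of $\psi_\lam*f$. Put $w(\om):=(1+|\om|^2)^{d+2}|\hat\psi(\om)|^2$ and, for $\lam=(j,r)$,
\[
A_\lam(f)^2:=(2\pi)^{-d}\int w(2^{-j}r^{-1}\om)|\hat f(\om)|^2d\om,\qquad
C_\psi^2:=\sup_\om\sum_{j\in\integer,\,r\in G^+}w(2^{-j}r^{-1}\om).
\]
The constant $C_\psi$ is finite because $w(\om)\le C|\om|^2$ and $w$ decays rapidly. By Plancherel's theorem,
\begin{equation}\label{eq:A}
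\|\partial^\alpha(\psi_\lam*f)\|_2\le2^{j|\alpha|}A_\lam(f)\quad(|\alpha|\le d+2),\qquad\sum_\lam A_\lam(f)^2\le C_\psi^2\|f\|_2^2 .
\end{equation}

\subsection{Max-pooling on Grids and Scattering-maxp Network}

Fix a pooling factor $S>1$.

\begin{df}
A grid $\cG$ is a tiling of $\real^d$ by the boxes $a+\prod_{i}[k_i\delta_i,(k_i+1)\delta_i]$, $k\in\integer^d$, called cells. Its mesh is $\max_i\delta_i$. The max-pooling on $\cG$ is
\[
\mrP_\cG u(x):=M_\cG u(Sx),\qquad\text{where}\quad M_\cG u:=\sum_{Q\in\cG}\|u\chi_Q\|_\infty\,\chi_Q .
\]
\end{df}

\begin{df}
A pooling scheme $\Gamma$ of cell size $h>0$ assigns to each path with last entry $(j,r)$ a grid of mesh at most $h2^{-j}$. The scattering-maxp network with scheme $\Gamma$ is given by
\[
\til U[\emptyset]f:=f,\qquad\til U[p,\lam]f:=\mrP_{\Gamma(p,\lam)}\big(|\psi_\lam*\til U[p]f|\big),\qquad\til S_J[p]f:=\phi_{2^J}*\til U[p]f .
\]
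\end{df}

On functions supported in a box made of cells, $\mrP_\cG$ is the continuous max-pooling of \cite{KH}, where the box is called a \textbf{plate}. Since $\psi_\lam*f$ need not have compact support, we use all the cells unless stated otherwise. If the cells outside a prescribed plate are discarded at each pooling, we speak of a network \textbf{with plates}. In \cite{KH} the plate at depth $k$ is $D/S^{k-1}$ for a box $D$, and the number of its cells is left open. Taking cells proportional to the wavelet scale agrees with the way scattering coefficients are sampled in practice \cite{ISN}.

The dilation in $\mrP_\cG$ multiplies $L^2$ norms by $S^{-d/2}$. Following \cite{MT}, we compensate for this by using the isometry $Zg:=S^{d/2}g(S\cdot)$. We set
\[
V[p]:=S^{d|p|/2}\til U[p],\qquad E_m(f):=\|(V[p]f)_{|p|=m}\|,\qquad\Phi^n_\Gamma f:=(\phi_{2^J}*V[p]f)_{|p|\le n},
\]
so that $V[\lam]f=ZM_{\Gamma(\lam)}(\psi_\lam*f)$. We drop the subscript $\Gamma$ when it is clear. With $\Gamma_p(q):=\Gamma(p,q)$, the network has the recursive form
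\begin{equation}\label{eq:rec}
\Phi^n_\Gamma f=\big(\phi_{2^J}*f,\ (\Psi^n_\mu f)_{\mu\in\Lam_J^1}\big),\qquad\Psi^n_\mu f:=\Phi^{n-1}_{\Gamma_\mu}V[\mu]f\qquad(n\ge1).
\end{equation}

Let $\Gamma+c$ be the scheme in which the grids (and plates, if any) at depth $k$ are translated by $c/S^{k-1}$. The translation $T_c$ of \cite{KH} replaces the pair $(f,\Gamma)$ by $(L_cf,\Gamma+c)$, whereas $L_c$ leaves $\Gamma$ unchanged. From $M_{\cG+c}L_c=L_cM_\cG$ and $ZL_c=L_{c/S}Z$ we get
\begin{equation}\label{eq:cov}
\til S_J[p]T_cf=L_{c/S^{|p|}}\til S_J[p]f,\qquad\|\Phi^n_\Gamma L_cf-\Phi^n_\Gamma T_cf\|=\|\Phi^n_{\Gamma-c}f-\Phi^n_\Gamma f\| .
\end{equation}

\section{Translation Invariance on Fixed Grids}\label{section:TR}

We first recall two known results, for comparison only. The first is a quantitative form of Mallat's theorem for the network without pooling.

\begin{result}[{\cite[Theorem 3.1]{CKK}}]\label{result:CKK}
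If $\phi$ is integrable and $\hat\phi$ is supported in $\{|\om|\le R\}$, then
\[
\sum_{m=0}^\infty\sum_{p\in\Lam_J^m}\|S_J[p]f-S_J[p]L_cf\|_2^2\le(R2^{-J}|c|)^2\|f\|_2^2 .
\]
\end{result}

\begin{result}[{\cite[Theorem 1 and its proof]{KH}}]\label{result:KH}
Consider unitary filters and the plates $D/S^{k-1}$. Let $f$ be bounded and supported in $D$, and let $0\in D\cap(D+c)$. If $\|\mrP g\|_2\le\|g\|_2$ for every function $g$ that is pooled in the network, then
\[
\sum_{p\in\Lam_J^m}\|\til S_J[p]f-\til S_J[p]T_cf\|_2^2=O(S^{-2m})\qquad(m\to\infty).
\]
\end{result}

In \cite{KH} the hypothesis on $\mrP$ enters through the requirement $S>(|D|\|g\|_\infty/\|g\|_2)^{1/d}$. Our theorem uses instead two quantities that do not depend on any signal:
\[
\kappa=\kappa(h):=1+C_\psi\big((1+2h)^d-1\big),\qquad\eps(h):=\inf_{K\ge1}\big(Kh^{3/2}+h\,\eta(K)\big),
\]
where $\eta(K)^2:=\sup_{|\om|\ge K}\sum_{j\le0,\,r\in G^+}w(2^{-j}r^{-1}\om)$. As $h\to0$, we have $\kappa=1+O(h)$ and
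\begin{itemize}\setlength\itemsep{0pt}
\item $\eps(h)=O(h^{3/2})$ if $\hat\psi$ has compact support, since then $\eta(K)=0$ for large $K$;
\item $\eps(h)=O(h^{3/2}\sqrt{\log(1/h)})$ for the Morlet wavelet, since then $\eta$ has Gaussian decay;
\item $\eps(h)=O(h^a)$ for every $a<3/2$ in all cases, since $\eta$ decays rapidly.
\end{itemize}
In this section, $C$ denotes constants that depend only on $d,\psi,G$ and $B$.

\begin{thm}\label{thm:main}
Let $S>1$ and let the pooling scheme have cell size $h>0$. For all $f\in L^2(\real^d)$, $c\in\real^d$ and $m\ge1$,
\begin{equation}\label{eq:main}
\Big(\sum_{p\in\Lam_J^m}\|\til S_J[p]f-\til S_J[p]L_cf\|_2^2\Big)^{1/2}\le\Big(\frac{\kappa}{S^{d/2}}\Big)^m\Big(\frac{B|c|}{2^JS^m}+Cm^2\eps(h)\Big)\|f\|_2 .
\end{equation}
With $T_c$ in place of $L_c$, the inequality holds without the term $Cm^2\eps(h)$, and it then also holds for networks with plates.
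\end{thm}

The first term arises as in \cite{MT,KH}. Since $|\hat\phi(2^J\om)||1-e^{-i\inpro{z,\om}}|\le B2^{-J}|z|$, we have
\begin{equation}\label{eq:lowpass}
\big\|\big((1-L_{c/S^m})(\phi_{2^J}*V[p]f)\big)_{|p|=m}\big\|\le\frac{B|c|}{2^JS^m}E_m(f).
\end{equation}
The second term needs three lemmas. The first one gives errors of order $h$. It rests on a maximal inequality of the classical Plancherel--P\'olya type (cf.\ \cite{Triebel}).

\begin{lem}\label{lem:basic}
Let $\Gamma$ have cell size $h$, and let $f,g\in L^2(\real^d)$.\\
$(a)$ With or without plates,
\begin{equation}\label{eq:layer}
\|\phi_{2^J}*(f-g)\|_2^2+\sum_\lam\|V[\lam]f-V[\lam]g\|_2^2\le\kappa^2\|f-g\|_2^2 .
\end{equation}
Hence $\Phi^n$ is $\kappa^n$-Lipschitz and $E_m(f)\le\kappa^m\|f\|_2$.\\
$(b)$ If $h\le1$, $n\ge1$ and $|z|_\infty\le2^Jh$, then
\[
\|\Psi^n_\mu f-\Psi^n_\mu g\|\le C\kappa^nA_\mu(f-g),\qquad\|\Psi^n_\mu L_zf-\Psi^n_\mu f\|\le Cn\kappa^nhA_\mu(f).
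\]
\end{lem}

\begin{proof}
Put $O_\delta u(x):=\sup_{|y|_\infty\le\delta}|u(x+y)-u(x)|$. For smooth $u$, apply the fundamental theorem of calculus in each variable. This writes $u(x+y)-u(x)$ as a sum, over $\alpha\in\{0,1\}^d\setminus\{0\}$, of integrals of $\partial^\alpha u(x+z)$, where $z_i$ runs from $0$ to $y_i$ if $\alpha_i=1$ and $z_i=0$ otherwise. By Minkowski's inequality,
\begin{equation}\label{eq:osc}
\|O_\delta u\|_2\le\sum_{\alpha\in\{0,1\}^d\setminus\{0\}}(2\delta)^{|\alpha|}\|\partial^\alpha u\|_2 .
\end{equation}
Let $u=\psi_\lam*f$ with $\lam=(j,r)$, and let $\delta=h2^{-j}$. For every grid $\cG$ of mesh at most $\delta$, we obtain from \eqref{eq:A} that
\begin{equation}\label{eq:M}
|u|\le M_\cG u\le|u|+O_\delta u\ \text{ a.e.},\qquad\|O_\delta u\|_2\le\big((1+2h)^d-1\big)A_\lam(f).
\end{equation}
Also $|M_\cG u-M_\cG u'|\le M_\cG(u-u')$, and discarding cells only decreases the left side. Thus
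\begin{equation}\label{eq:V}
\|V[\lam]f-V[\lam]g\|_2\le\|\psi_\lam*(f-g)\|_2+\big((1+2h)^d-1\big)A_\lam(f-g).
\end{equation}
Now \eqref{eq:layer} follows from \eqref{eq:bessel}, \eqref{eq:A} and the triangle inequality in $\ell^2$. The rest of $(a)$ follows by induction from \eqref{eq:rec}. The first bound in $(b)$ follows from $(a)$ and \eqref{eq:V}.

For the second bound, let $d_k$ be the best constant in $\|\Phi^k_{\Gamma'}g-\Phi^k_{\Gamma''}g\|\le d_k\|g\|_2$ over all schemes $\Gamma',\Gamma''$ of cell size $h$. We change the grids at depth one, using \eqref{eq:M}, and then the deeper grids. This gives $d_k\le\kappa^{k-1}(\kappa-1)+\kappa d_{k-1}$. As $d_0=0$, we get $d_k\le k\kappa^{k-1}(\kappa-1)$. By \eqref{eq:cov} and \eqref{eq:lowpass}, it follows that
\[
\|\Phi^{n-1}L_{z/S}g-\Phi^{n-1}g\|\le Cn\kappa^nh\|g\|_2 .
\]
We take $g=V[\mu]f$, whose norm is at most $CA_\mu(f)$. Finally, $V[\mu]L_zf$ and $L_{z/S}V[\mu]f$ are poolings of the same function $L_z(\psi_\mu*f)$ on two grids. By \eqref{eq:M} they differ by at most $ChA_\mu(f)$ in norm, and $(a)$ completes the proof.
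\end{proof}

The next lemma gains a factor $h^{1/2}$. It says that when a grid is moved, the low frequencies of the pooled signal stay in place and its high frequencies move with the grid. Let $\Pi_\delta$ be the orthogonal projection onto the frequencies $|\om|\le1/\delta$, and put
\[
\|g\|_{(\delta)}^2:=(2\pi)^{-d}\int\min(1,\delta|\om|)^2|\hat g(\om)|^2d\om .
\]
Then $\|g-\Pi_\delta g\|_2\le\|g\|_{(\delta)}\le\min(\|g\|_2,\delta\|\nabla g\|_2)$. In the proof we view max-pooling as a sliding maximum followed by sampling, as in \cite{Zhang}. We also use the standard fact that a supremum of uniformly $C^2$ functions is semiconvex (cf.\ \cite{CS}).

\begin{lem}\label{lem:key}
Let $h\le1$, $\lam=(j,r)$, $\delta=h2^{-j}$, $u=\psi_\lam*f$ and $A=A_\lam(f)$. Let $\cG$ have mesh at most $\delta$, and put $u_t:=M_{\cG+t}u$ for $|t|_\infty\le\delta/2$. Then
\begin{align}
\|u_t-u_0\|_2+\|u_0\|_{(\delta)}&\le ChA,\label{eq:first}\\
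\|\Pi_\delta(u_t-u_0)\|_2+\|u_t-L_tu_0\|_{(\delta)}&\le Ch^{3/2}A.\label{eq:second}
\end{align}
\end{lem}

\begin{proof}
By scaling we may assume $j=0$, so that $\delta=h$. Inequality \eqref{eq:first} follows from \eqref{eq:M} and $\|\nabla|u|\|_2\le\|\nabla u\|_2\le CA$.

Let $Q_0$ be the translate of a cell that is centered at the origin, and put $F(x):=\max_{y\in Q_0}|u(x+y)|$. This function is locally Lipschitz, so $v:=\nabla F$ exists a.e. Define
\[
\beta(x):=\sup_{|y|_\infty\le2h}|F(x+y)-F(x)-\inpro{v(x),y}| .
\]

\emph{Step 1: $\|\beta\|_2\le Ch^{3/2}A$.} For $\nu\in\integer^d$, let $I_\nu:=\nu+[-\frac12,\frac12]^d$, and let $a_\nu$ be the maximum of $|\nabla u|+|\nabla^2u|$ on $\nu+[-5,5]^d$. Applying \eqref{eq:osc} with radius $6$ to the first and second derivatives of $u$, and using \eqref{eq:A}, we get $\sum_\nu a_\nu^2\le CA^2$.

The function $F$ is the supremum of the functions $\mathrm{Re}(e^{i\theta}u(\cdot+y))$ over $\theta\in\real$ and $y\in Q_0$. Hence, on $\nu+[-4,4]^d$, it is $a_\nu$-Lipschitz, and
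\[
H(x):=F(x)+\tfrac12a_\nu|x-\nu|^2
\]
is convex and $Ca_\nu$-Lipschitz. Write $\Delta_yH(x):=H(x+y)+H(x-y)-2H(x)$. For a.e.\ $x\in I_\nu$ and all $|y|_\infty\le2h$, convexity gives
\[
0\le H(x+y)-H(x)-\inpro{\nabla H(x),y}\le\Delta_yH(x).
\]
The middle expression is convex in $y$, so it is largest at a vertex of the cube. Therefore
\[
\beta(x)\le Ca_\nu h^2+\sum_{y\in\{\pm2h\}^d}\Delta_yH(x)\qquad\text{for a.e. }x\in I_\nu .
\]
Fix a smooth $\zeta\ge0$ that is supported in $[-1,1]^d$ and equals $1$ on $I_0$. For each vertex $y$ we have $\Delta_yH\ge0$ on the support of $L_\nu\zeta$, and so
\[
\int_{I_\nu}\Delta_yH\le\int(L_\nu\zeta)\,\Delta_yH=\int\big(H-H(\nu)\big)\,\Delta_y(L_\nu\zeta)\le Ca_\nu h^2 .
\]
The Lipschitz bound gives $\Delta_yH\le Ca_\nu h$ on $I_\nu$. Multiplying these two estimates, we get $\int_{I_\nu}\beta^2\le Ca_\nu^2h^3$. We sum over $\nu$.

\emph{Step 2: $h\|v_i\|_{(h)}\le C\|\beta\|_2$ for each component $v_i$ of $v$.} Let $|z|_\infty\le h$. Expanding $F(x+z+he_i)-F(x+z)$ once around $x$ and once around $x+z$ gives
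\[
h|v_i(x+z)-v_i(x)|\le2\beta(x)+\beta(x+z)\quad\text{a.e.}
\]
The mean of $|1-e^{i\inpro{z,\om}}|^2$ over $z\in[-h,h]^d$ is $2-2\prod_k\frac{\sin h\om_k}{h\om_k}\ge C^{-1}\min(1,h|\om|)^2$. Since $|v|\le a_\nu$ on $I_\nu$, we have $v_i\in L^2$, and the claim follows from Plancherel's theorem.

\emph{Step 3.} Let $x+\sigma(x)$ be the center of the cell of $\cG+t$ that contains $x$. Then $|\sigma|_\infty\le h/2$, $u_t(x)=F(x+\sigma(x))$ and $L_tu_0(x)=F(x+\sigma(x)-t)$. Hence
\[
|u_t-F-\inpro{v,\sigma}|\le\beta,\qquad|u_t-L_tu_0-\inpro{v,t}|\le2\beta .
\]
The second inequality and Steps 1 and 2 give $\|u_t-L_tu_0\|_{(h)}\le Ch^{3/2}A$.

Each $\sigma_i$ is a periodic function of $x_i$ alone, with mean zero and period at most $h$. Its frequencies thus have modulus at least $2\pi/h$. Approximating $\sigma_i$ boundedly by its Fej\'er means, we see that the Fourier transform of $\sigma_i\Pi_hv_i$ vanishes for $|\om|<(2\pi-1)/h$. In particular $\Pi_h(\sigma_i\Pi_hv_i)=0$, and so
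\[
\|\Pi_h(u_t-F)\|_2\le\|\beta\|_2+h\sum_i\|v_i-\Pi_hv_i\|_2\le Ch^{3/2}A .
\]
Since $F$ does not depend on $t$, this proves \eqref{eq:second}.
\end{proof}

The wavelets of the next layer separate the low and the high frequencies, so that each estimate in \eqref{eq:second} can be used where it applies.

\begin{lem}\label{lem:node}
In the setting of Lemma~\ref{lem:key}, put $g_t:=ZM_{\cG+t}u$ for $t\in\real^d$. For every scheme of cell size $h$ and every $n\ge0$,
\[
\|\Phi^ng_t-\Phi^ng_0\|\le C\kappa^n(1+n\sqrt h)\,\eps(h)A .
\]
\end{lem}

\begin{proof}
By periodicity of the grid we may assume $|t|_\infty\le\delta/2$. Put $\delta':=\delta/S$ and $z:=t/S$. Then \eqref{eq:first} and \eqref{eq:second} hold with $g_t,g_0,L_z,\delta'$ in place of $u_t,u_0,L_t,\delta$. Since $j>-J$, we have $|z|_\infty\le\delta'\le2^Jh$. We estimate the components in \eqref{eq:rec}. For the first one,
\[
\|\phi_{2^J}*(g_t-g_0)\|_2\le\|\Pi_{\delta'}(g_t-g_0)\|_2+B2^{-J}\delta'\|g_t-g_0\|_2\le Ch^{3/2}A .
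\]

Let $n\ge1$ and $K\ge1$, and let $j_0$ be the largest integer with $2^{j_0}K\delta'\le1$. Call $\mu=(j',r')$ low if $j'\le j_0$, and high otherwise. For every $g\in L^2(\real^d)$,
\begin{equation}\label{eq:split}
\sum_{\mu\text{ low}}A_\mu(g)^2\le C_\psi^2\|\Pi_{\delta'}g\|_2^2+\eta(K)^2\|g\|_2^2,\qquad\sum_{\mu\text{ high}}A_\mu(g)^2\le CK^2\|g\|_{(\delta')}^2 .
\end{equation}
The first inequality holds because $|\om|>1/\delta'$ implies $|2^{-j_0}\om|\ge K$. The second holds because the sum of $w(2^{-j'}r'^{-1}\om)$ over high $\mu$ is at most $C_\psi^2$, and also at most $C4^{-j_0}|\om|^2\le C(K\delta'|\om|)^2$.

For low $\mu$ we compare $g_t$ with $g_0$ directly. Lemma~\ref{lem:basic}$(b)$, \eqref{eq:split} and Lemma~\ref{lem:key} give
\[
\|(\Psi^n_\mu g_t-\Psi^n_\mu g_0)_{\mu\text{ low}}\|\le C\kappa^n\big(h^{3/2}+h\eta(K)\big)A .
\]
For high $\mu$ we pass through $L_zg_0$. The same statements give
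\begin{align*}
\|(\Psi^n_\mu g_t-\Psi^n_\mu L_zg_0)_{\mu\text{ high}}\|&\le C\kappa^nK\|g_t-L_zg_0\|_{(\delta')}\le C\kappa^nKh^{3/2}A,\\
\|(\Psi^n_\mu L_zg_0-\Psi^n_\mu g_0)_{\mu\text{ high}}\|&\le Cn\kappa^nhK\|g_0\|_{(\delta')}\le Cn\kappa^nKh^2A .
\end{align*}
We add the four bounds and take the infimum over $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statement about $T_c$ follows from \eqref{eq:cov}, \eqref{eq:lowpass} and Lemma~\ref{lem:basic}$(a)$. That lemma also bounds the left side of \eqref{eq:main} by $2(\kappa S^{-d/2})^m\|f\|_2$. This proves \eqref{eq:main} for $h>1$, since then $\eps(h)\ge1$.

Let $h\le1$ and $n\ge1$. Let $\Gamma^{(k)}$ be the scheme that agrees with $\Gamma$ at depths at most $k$ and with $\Gamma-c$ at the other depths. The schemes $\Gamma^{(k-1)}$ and $\Gamma^{(k)}$ differ only at depth $k$, where their grids are translates of each other. For each path $(p,\lam)$ of length $k\le n$, we apply Lemma~\ref{lem:node} to $u=\psi_\lam*V[p]f$ and to the network of depth $n-k$ that follows $(p,\lam)$. Summing the squares by \eqref{eq:A}, we get
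\[
\|\Phi^n_{\Gamma^{(k)}}f-\Phi^n_{\Gamma^{(k-1)}}f\|\le C\kappa^{n-k}(1+n\sqrt h)\,\eps(h)E_{k-1}(f),
\]
where $V[p]f$ and $E_{k-1}(f)$ are computed with $\Gamma$. By \eqref{eq:cov}, summation over $k$ gives
\begin{equation}\label{eq:hybrid}
\|\Phi^nL_cf-\Phi^nT_cf\|\le C(1+n\sqrt h)\,\eps(h)\sum_{k=1}^n\kappa^{n-k}E_{k-1}(f).
\end{equation}
For $n=m$ the right side is at most $Cm^2\kappa^m\eps(h)\|f\|_2$. We keep only the paths of length $m$, multiply by $S^{-dm/2}$, and add the bound for $T_c$.
\end{proof}

Note that $\kappa<S^{d/2}$ holds for any given $S>1$ once $h$ is small. The $m$-th layers of $f$ and $L_cf$ then approach each other exponentially fast for all $f$ and $c$, and the rate for $T_c$ is strictly better than in Result~\ref{result:KH}.

No condition on the cells is needed if only the scales $j\le j_1$ are kept and the plates are $D/S^{k-1}$. Indeed, for arbitrary partitions of these plates into congruent cells, \eqref{eq:layer} applies at depth $k$ with cell size $h_k=2^{j_1}\mathrm{diam}(D)S^{1-k}$, and $\prod_k\kappa(h_k)<\infty$. For every $S>1$, the sum in Result~\ref{result:KH} is therefore $O(S^{-(d+2)m})$, and the same sum with $L_c$ is $O(S^{-dm})$.

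In all these limits, as in Result~\ref{result:KH}, the $m$-th layer itself tends to zero. The information about invariance is thus in the second factor of \eqref{eq:main}. The next section makes this precise.

\section{Infinite Depth and Sharpness}\label{section:sharp}

From now on the filters are unitary.

\subsection{Translation Invariance of the Whole Network}

We consider the output of all the layers,
\[
\Phi f:=\big(S^{d|p|/2}\til S_J[p]f\big)_{|p|\ge0}.
\]
We call $\psi$ \textbf{directional} if there are $\xi\in\real^d\setminus\{0\}$ and $0<\gamma<1/S$ such that
\begin{equation}\label{eq:dir}
|\om-\xi|\le\gamma|\om|\qquad\forall\om\in\mathrm{supp}(\hat\psi).
\end{equation}
Then $\mathrm{supp}(\hat\psi)$ is a compact subset of the half-space $\inpro{\om,\xi}>0$. Conversely, every compact subset of an open half-space $\inpro{\om,\xi'}>0$ satisfies \eqref{eq:dir} with some $\gamma<1$, when $\xi$ is a small positive multiple of $\xi'$. So directional wavelets exist in every dimension for $S$ close to $1$. For $d=1$ and $\mathrm{supp}(\hat\psi)\subset[a,b]\subset(0,\infty)$, one can take $\xi=2ab/(a+b)$ and $\gamma=(b-a)/(b+a)$. Dyadic wavelets with $2a<b<3a$ thus allow $S=2$.

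Fix $0<s<1/2$. We use the Sobolev seminorm
\begin{equation}\label{eq:sob}
[f]_s^2:=(2\pi)^{-d}\int|\om|^{2s}|\hat f(\om)|^2d\om=c_{d,s}\int\frac{\|f-L_zf\|_2^2}{|z|^{d+2s}}\,dz,
\end{equation}
and for $f\ne0$ we put $\ell(f):=\log(e+2^{Js}[f]_s/\|f\|_2)$. For a fixed $f$, this number grows at most linearly in $J$. Constants may now also depend on $s,S,\gamma,\xi$, but not on $J$.

\begin{thm}\label{thm:whole}
Let $\psi$ be directional. There are $C,h_0>0$ with the following property. Let $f\in L^2(\real^d)$ be nonzero with $\ell:=\ell(f)<\infty$, and let the pooling scheme have cell size $h\le\min(h_0,1/\ell)$. Then
\begin{equation}\label{eq:energy}
\|f\|_2^2\le\|\Phi f\|^2\le(1+C\ell h)\|f\|_2^2,
\end{equation}
and for every $c\in\real^d$,
\begin{equation}\label{eq:whole}
\|\Phi T_cf-\Phi L_cf\|\le C\ell^2h^{3/2}\|f\|_2,\qquad\|\Phi f-\Phi L_cf\|\le C\big(2^{-J}|c|+\ell^2h^{3/2}\big)\|f\|_2 .
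\end{equation}
\end{thm}

\begin{proof}
We first show that $E_m(f)$ decays exponentially. The reason is that the modulus removes the central frequency of a wavelet. This idea goes back to \cite{GIS}, and it gives exponential decay without max-pooling in \cite{Wald,WGB,FG}. We have to check that the jumps created by max-pooling do not destroy the decay.

Let $[g]_s<\infty$, $\lam=(j,r)$ and $u=\psi_\lam*g$. Put $R:=M_\cG u-|u|$, where $\cG$ has mesh at most $h2^{-j}$. We claim that
\begin{equation}\label{eq:jump}
[R]_s\le Ch^{1-s}2^{js}A_\lam(g).
\end{equation}
By scaling let $j=0$, and write $A=A_\lam(g)$. By \eqref{eq:sob} and $s<1/2$, it suffices to prove
\[
\|R-L_zR\|_2^2\le Ch\min(|z|,h)A^2 .
\]
For $|z|\ge h$ this follows from \eqref{eq:M}. For $|z|\le h$ we may assume $z=\tau e_i$ with $0<\tau\le h$. Then $\||u|-L_z|u|\|_2\le\tau A$. The $i$-th coordinate of the center of the cell containing $x$ is a nondecreasing function $\varpi(x_i)$ with $|\varpi(x_i)-x_i|\le h/2$. Hence $\varpi(x_i)-\varpi(x_i-\tau)$ lies in $[0,2h]$, and its integral over a unit interval is at most $2\tau$. In the notation of the proof of Lemma~\ref{lem:key}, $M_\cG u$ consists of the values of $F$ at the centers, and $F$ is $a_\nu$-Lipschitz on $\nu+[-4,4]^d$. Thus $\int_{I_\nu}|M_\cG u-L_zM_\cG u|^2\le4h\tau a_\nu^2$. Summation over $\nu$ proves \eqref{eq:jump}.

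By \eqref{eq:sob} and \eqref{eq:dir}, we have $[\,|u|\,]_s\le[e^{-i\inpro{\cdot,2^jr\xi}}u]_s\le\gamma^s[u]_s$. Since $\hat\psi$ is supported in an annulus, we also have $2^{js}A_\lam(g)\le C[u]_s$. Choose $h_0\le1$ so small that
\[
[V[\lam]g]_s\le S^s(\gamma^s+Ch_0^{1-s})[u]_s=:\rho\,[u]_s\qquad\text{with }\rho<1 .
\]
By \eqref{eq:V} and $j>-J$, we have $\|V[\lam]g\|_2\le C2^{Js}[u]_s$. Moreover, \eqref{eq:bessel} applied to $(-\Delta)^{s/2}g$ gives $\sum_\lam[\psi_\lam*g]_s^2\le[g]_s^2$. Iterating, we get $E_m(f)\le C\rho^m2^{Js}[f]_s\le Ce^\ell\rho^m\|f\|_2$ for $m\ge1$. If $e^\ell\rho^m\ge1$, then $m\le C\ell\le C/h$, and so $\kappa^m\le C$. Together with Lemma~\ref{lem:basic}$(a)$, this yields
\begin{equation}\label{eq:decay}
E_m(f)\le C\min(1,e^\ell\rho^m)\|f\|_2\qquad(m\ge0).
\end{equation}
In particular $\sum_mE_m(f)\le C\ell\|f\|_2$ and $\sum_mE_m(f)^2\le C\ell\|f\|_2^2$.

Unitarity, the inequality $M_\cG u\ge|u|$ and \eqref{eq:layer} give
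\[
E_m(f)^2\le\sum_{p\in\Lam_J^m}\|\phi_{2^J}*V[p]f\|_2^2+E_{m+1}(f)^2\le\kappa^2E_m(f)^2 .
\]
Summing over $m$ and using $\kappa^2-1\le Ch$, we obtain \eqref{eq:energy}.

Let $n$ be the least integer with $e^\ell\rho^n\le h^2$. Then $n\le C(\ell+\log(1/h))$, so $\kappa^n\le C$ and $1+n\sqrt h\le C\ell$. As $\eps(h)\le Ch^{3/2}$, inequality \eqref{eq:hybrid} gives $\|\Phi^nT_cf-\Phi^nL_cf\|\le C\ell^2h^{3/2}\|f\|_2$. By \eqref{eq:decay} and $\ell(L_cf)=\ell$, the layers $m>n$ of $\Phi T_cf$ and of $\Phi L_cf$ have total norm at most $Ch^2\|f\|_2$. This proves the first inequality in \eqref{eq:whole}. Finally, \eqref{eq:lowpass}, \eqref{eq:decay} and $S>1$ give $\|\Phi f-\Phi T_cf\|\le C2^{-J}|c|\|f\|_2$, which proves the second.
\end{proof}

Theorem~\ref{thm:whole} is the counterpart of Result~\ref{result:CKK} for max-pooling. By \eqref{eq:energy}, the errors in \eqref{eq:whole} are small relative to the output itself.

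\subsection{Lower Bounds}

Unitarity means that the even part of $|\hat\phi(2^J\om)|^2+\sum_\lam|\hat\psi_\lam(\om)|^2$ equals $1$ a.e. The sum over $\lam$ is continuous and vanishes at $0$, and $|\hat\phi(\om)|\le B/|\om|$. It follows that $\phi\ne0$, and that there is $r_0\in G^+$ such that
\begin{equation}\label{eq:axis}
\hat\psi_{0,r_0}\text{ does not vanish identically on the line }\real e_1 .
\end{equation}

We first explain why the cells were made to depend on the scale. Here $\psi$ need not be directional.

\begin{prop}\label{prop:infinite}
Let $S>1$. Suppose that, for each $k$, all paths of length $k$ use the plate $D/S^{k-1}$ with the same partition into cells. If $\til U[\lam]f\ne0$ for some $\lam$, and $c\ne0$, then
\[
\sum_{p\in\Lam_J^m}\|\til S_J[p]f-\til S_J[p]T_cf\|_2^2=\infty\qquad\text{for every }m\ge2 .
\]
\end{prop}

\begin{proof}
By \eqref{eq:axis}, there is $\tau\ne0$ with $\Theta:=\int_{y_1<\tau}\psi_{0,r_0}(y)dy\ne0$. Suppose that $g:=\til U[q]f\ne0$ for a path $q$ of length $m-1\ge1$. Then $g$ is a step function supported in $D/S^{m-1}$. Take the line parallel to $e_1$ through the center of a box on which $g>0$. Let $x^-$ and $x^+$ be the first and the last point of $\mathrm{supp}(g)$ on this line. Near $x^-$ and $x^+$, the function $g$ equals $a^-\chi_{\{x_1>x_1^-\}}$ and $a^+\chi_{\{x_1<x_1^+\}}$ respectively, with $a^\pm>0$. By dominated convergence and $\hat\psi(0)=0$,
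\[
(\psi_{j,r_0}*g)(x^\pm+2^{-j}\tau e_1)\to\mp a^\pm\Theta\qquad(j\to\infty).
\]
According to the sign of $\tau$, one of these two points is in the interior of $\mathrm{supp}(g)$ for all large $j$. Hence $\liminf_j\|\til U[q,(j,r_0)]f\|_2>0$. In particular, by induction, a path $q$ as above exists for every $m\ge2$.

All the functions $\til U[p]f$ with $|p|=m$ lie in one finite-dimensional space of compactly supported step functions. The map $g\mapsto(1-L_{c/S^m})(\phi_{2^J}*g)$ is injective on this space, because $\hat g\ne0$ a.e.\ for each of its nonzero elements. The map is therefore bounded below there. By \eqref{eq:cov}, infinitely many terms of the sum are bounded away from zero.
\end{proof}

Thus, with a common partition for all scales, the hypothesis of Result~\ref{result:KH} fails at some depth, however large $S$ is. We now turn to the exponent $3/2$. The example uses the corner that the modulus creates at a zero of $\psi*f$.

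\begin{thm}\label{thm:sharp}
Let $\psi$ be directional. There are a real Schwartz function $f$, a constant $a>0$ and a sequence of values $h\to0$ with the following property. Let each path with last entry $(j,r)$ use the grid of cubes with vertices in $h2^{-j}\integer^d$, and let $c=he_1/2$. Then, for all $1\le J\le h^{-1/2}$,
\[
\|\Phi f-\Phi L_cf\|\ge ah^{3/2}\qquad\text{and}\qquad\|\Phi T_cf-\Phi L_cf\|\ge ah^{3/2}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: the input.} Choose $\om_0$ with $\hat\psi(\om_0)\ne0$. Choose a Schwartz function $k\ge0$ on $\real$ with $k(0)=1$, and with $\hat k$ supported in so small an interval that
\[
u(x):=e^{i\inpro{x,\om_0}}x_1\prod_{i=1}^dk(x_i)
\]
has $\mathrm{supp}(\hat u)\subset\{\hat\psi\ne0\}$. Define $\hat f_1:=\hat u/\hat\psi$ and $f:=f_1+\overline{f_1}$. Since $\mathrm{supp}(\hat\psi)$ lies in an open half-space, $\psi*f=u$. Let $\lam:=(0,1)$, so that $\psi_\lam=\psi$.

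Let $M$ denote the maximum over the intervals $[ih,(i+1)h]$, $i\in\integer$. For $\tau\in\{0,\frac12\}$, put $q_\tau(x):=|x-\tau h|\,k(x-\tau h)$. Since $|u|$ is a tensor product,
\[
V[\lam]L_{\tau he_1}f=Z\big(Mq_\tau\otimes Mk\otimes\cdots\otimes Mk\big).
\]

\emph{Step 2: second differences.} Let $q$ be one of $k,q_0,q_{1/2}$. Let $\alpha_i$ be the value of $Mq$ on the $i$-th interval, and put $b_i:=\alpha_{i+1}-2\alpha_i+\alpha_{i-1}$. The maxima of an affine function over consecutive intervals form an arithmetic progression. Hence, if $q$ is smooth on $[(i-1)h,(i+2)h]$, Taylor's formula gives $|b_i|\le Ch^2(1+|ih|)^{-2}$. For $q=k$ this yields $\sum_ib_i^2=O(h^3)$, and for $q=q_\tau$ it yields $\sum_{|i|\ge3}b_i^2=O(h^3)$.

For $q=q_\tau$ and fixed $i$, we have $\alpha_i/h\to\max(|i-\tau|,|i+1-\tau|)$ as $h\to0$. These limits are
\[
\dots,3,2,1,1,2,3,\dots\quad(\tau=0),\qquad\dots,\tfrac52,\tfrac32,\tfrac12,\tfrac32,\tfrac52,\dots\quad(\tau=\tfrac12).
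\]
Therefore $b/h$ converges in $\ell^2$ to a sequence $b^\tau$, whose only nonzero entries are $b^0_{-1}=b^0_0=1$ and $b^{1/2}_0=2$ respectively. With $\hat b(\theta):=\sum_lb_le^{-il\theta}$, we have
\begin{equation}\label{eq:symbols}
|\hat b^0(\theta)|^2=4\cos^2(\theta/2),\qquad|\hat b^{1/2}(\theta)|^2=4 .
\end{equation}

Let $\nu_q$ be the image of the measure $|\widehat{Mq}(\om)|^2d\om/(2\pi)$ under $\om\mapsto\theta=h\om$. Its total mass is bounded as $h\to0$. We have $|\widehat{Mq}(\theta/h)|=2h|\sin(\theta/2)||\hat\alpha(\theta)|/|\theta|$ and $|\hat b(\theta)|=4\sin^2(\theta/2)|\hat\alpha(\theta)|$. So the density of $\nu_q$ on $0<|\theta|\le\pi$ is
\begin{equation}\label{eq:density}
\frac{h\,|\hat b(\theta)|^2}{8\pi\theta^2\sin^2(\theta/2)} .
\end{equation}
On any fixed set $\{\theta_0\le|\theta|\le\pi\}$ with $\theta_0>0$, the measure $\nu_k$ thus has mass $O(h^4)$, and the density of $h^{-3}\nu_{q_\tau}$ converges in $L^1$. Since $Mk\to k$ in $L^2$, the measure $\nu_k$ converges weakly to the point mass $\|k\|_2^2$ at the origin.

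\emph{Step 3: one path of length two.} Fix $h_*>0$ so small that $W(\theta):=|\hat\psi_{0,r_0}(S\theta/h_*)|^2$ is supported in $\{\theta_0\le|\theta|_\infty\le\pi\}$ for some $\theta_0>0$. Let $h:=h_*2^{-n}$ and $\mu:=(n,r_0)$, with $n\to\infty$. By Plancherel's theorem,
\[
\|\psi_\mu*V[\lam]L_{\tau he_1}f\|_2^2=\int W\,d(\nu_{q_\tau}\otimes\nu_k\otimes\cdots\otimes\nu_k).
\]
On the part of $\mathrm{supp}(W)$ where $|\theta_1|<\theta_0$, another coordinate has modulus at least $\theta_0$, so this part contributes $O(h^4)$. On the remaining part we use Step 2 and the uniform continuity of $W$. We find that the integral is $(X_\tau+o(1))h^3$, where
\[
X_\tau:=\|k\|_2^{2(d-1)}\int_{-\pi}^\pi\frac{W(\theta e_1)\,|\hat b^\tau(\theta)|^2}{8\pi\theta^2\sin^2(\theta/2)}\,d\theta .
\]
By \eqref{eq:axis} and \eqref{eq:symbols}, we have $0<X_0<X_{1/2}$. Since $\hat\psi$ has compact support, $A_\mu(g)\le C\|\psi_\mu*g\|_2$ for all $g$. Hence \eqref{eq:M} shows that $g_\tau:=V[\lam,\mu]L_{\tau he_1}f$ satisfies
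\[
\|g_\tau\|_2=(\sqrt{X_\tau}+o(1))h^{3/2}.
\]

\emph{Step 4: the outputs.} The function $g_\tau$ does not depend on $J\ge1$, and the proof of Theorem~\ref{thm:whole} gives $[g_\tau]_s\le[f]_s$. Thus $\ell(g_\tau)=O(J+\log(1/h))=O(h^{-1/2})$. We apply \eqref{eq:energy} to $g_\tau$ and to the network that follows $(\lam,\mu)$. It shows that the outputs along the paths beginning with $(\lam,\mu)$ have norm $(\sqrt{X_0}+o(1))h^{3/2}$ in $\Phi f$, and by \eqref{eq:cov} also in $\Phi T_cf$. In $\Phi L_cf$ they have norm $(\sqrt{X_{1/2}}+o(1))h^{3/2}$. These estimates are uniform in $J$. By the triangle inequality, any positive $a<\sqrt{X_{1/2}}-\sqrt{X_0}$ works for all large $n$.
\end{proof}

For fixed $J$, the number $\ell(f)$ is a constant, so the order $h^{3/2}$ in the first inequality of \eqref{eq:whole} is attained. Now take $J=\lceil\log_2(1/h)\rceil$. Then $2^{-J}|c|\le h^2$ and $\ell(f)=O(\log(1/h))$. By \eqref{eq:decay}, the first $O(\log(1/h))$ layers carry the output up to an error $O(h^2)$, and $\kappa^m\le C$ on these layers. Consequently, neither $\eps(h)$ in \eqref{eq:main} nor $h^{3/2}$ in \eqref{eq:whole} can be replaced by $h^b$ with $b>3/2$, even if arbitrary powers of $m$ and $\ell$ are allowed.

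\section{Conclusions}

We proved a translation invariance estimate for the scattering-maxp network with fixed pooling grids. It applies to all inputs in $L^2(\real^d)$, all translations and all pooling factors $S>1$. For band-limited wavelets, keeping the grids fixed costs an error of order $h^{3/2}$ in the cell size. For directional wavelets the same order holds for the whole network, which nearly preserves energy, and it cannot be improved. Our lower bound uses a depth that may grow like $\log(1/h)$, so it leaves open whether a larger exponent holds at each fixed depth. We also do not know whether the logarithmic factor for the Morlet wavelet is needed.

\end{document}
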